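# List decoding of low rank & jointly sparse matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* **We determine how ambiguous the frame by frame measurements of a low rank and jointly sparse matrix can be in the worst case. The matrix has rank at most $r$ and at most $k$ nonzero rows, and any $\kappa$ of its columns are independent ($\kappa=1$ means no assumption). Each column receives $s$ common and $m>r$ variable measurements, with $s+m<k$. If a bounded number of frames may be lost, the shortest possible list of candidate matrices has exactly $\lfloor (m-\kappa)/(m-r)\rfloor$ members. Common measurements do not shorten this list, but repeating each sensing matrix over a cluster of frames does. For every fixed $\epsilon>0$ and $m\ge(1+\epsilon)r$, we give a sampling scheme and a deterministic algorithm that attain the optimal list size with polynomially many operations. In particular, $(1+\epsilon)r$ measurements per frame leave $\lceil 1/\epsilon\rceil$ candidates for every signal, with no incoherence or spark condition.**

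## I. Introduction

A dynamic image series is often modeled as a matrix $X\in\mathbb C^{n\times N}$ with one column per frame, rank $r$, and $k\gg r$ nonzero rows. Each measurement sees a single column. In [1], Biswas et al. combine measurements common to all frames with measurements that vary between clusters of frames; see also [2], [3]. Their guarantees come in two strengths. For a given $X$, almost any $r$ common rows reveal the right subspace, while a guarantee for every $X$ takes $k$ common rows. Their second step also assumes ${\rm spark}(X)=r+1$. We ask what such a scheme determines about *every* signal when it takes fewer than $k$ measurements per frame, and how much the common rows, the clustering and the spark each contribute.

Earlier guarantees leave this range open. The classical multiple measurement vector (MMV) scheme uses $2k-r+1$ measurements per frame [4]. The uniform guarantee of Eldar et al. [5] uses measurements that mix all frames. Vaswani [6] recovers a fixed, incoherent and well conditioned matrix from Gaussian measurements of its columns, with a total of order $(n+N)r^2$. Pimentel-Alarcón et al. [7] show that $r+1$ entries per column suffice for almost every matrix when each pattern is repeated $r$ times. With at least $2r$ measurements per frame, uniqueness outside a few frames follows by applying rank extractors or subspace designs [8], [9] to the sum of two column spaces. We know of no guarantee for all matrices below $2r$.

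We show that the ambiguity is finite for every $m>r$, and we compute it exactly. The lower bound holds for all sensing matrices, and generic clustered matrices attain it. We then extend the two step strategy of [1] to an algorithm that attains it without any common measurements.

Two ideas are borrowed. Lemma 1 is a version, for subspaces that may intersect, of Mather's bound on the fibers of a generic projection of a smooth variety [10]. Like the proof of Beheshti and Eisenbud [11], ours deforms the projection to first order. The algorithm follows the outline of linear-algebraic list decoding [12], which interpolates the data and confines the candidates to a small affine space. The analogous question of optimal list size for codes is studied in [13].

## II. Proposed Approach

As in [1], frame $i$ is observed through
$$
z_i=\Phi x_i,\qquad y_i=A_ix_i,\qquad \Phi\in\mathbb C^{s\times n},\quad A_i\in\mathbb C^{m\times n}.
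$$
Unless stated otherwise, $r<m$, $s+m<k\le n$ and $N\ge r$. The scheme has *clusters of size $g$* if $g$ divides $N$ and $A_1=\dots=A_g=C_1$, $A_{g+1}=\dots=A_{2g}=C_2$, and so on.

Let $\mathcal X_1$ be the set of all matrices with rank at most $r$ and at most $k$ nonzero rows. For $2\le\kappa\le r$, let $\mathcal X_\kappa$ consist of those in which any $\kappa$ columns are independent. Put
$$
L_\kappa=\left\lfloor\frac{m-\kappa}{m-r}\right\rfloor=\left\lceil\frac{r+1-\kappa}{m-r}\right\rceil. \tag{1}
$$
A scheme has *list size $L$ with $E$ lost frames* on $\mathcal X_\kappa$ if, for any data, there are $L$ matrices such that every $X\in\mathcal X_\kappa$ producing these data agrees with one of them in all but $E$ frames.

An array of numbers is *generic over a field $F$* if its entries are algebraically independent over $F$. It is *generic* if this holds over $\mathbb Q$. Independent Gaussian entries are generic with probability one. We use the following consequence of the additivity of transcendence degree.

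**(G)** If $F$ has transcendence degree at most $\tau$ over $\mathbb Q$, then a generic array becomes generic over $F$ after at most $\tau$ entries are deleted.

### A. Ambiguity of an arbitrary scheme

**Theorem 1.** *For any $\Phi$ and any $A_1,\dots,A_N$, there are $L_\kappa$ matrices in $\mathcal X_\kappa$ that have the same measurements and differ pairwise in every frame. Hence no scheme has list size below $L_\kappa$ with fewer than $N/2$ lost frames.*

*Proof.* Write $L=L_\kappa$. Since $k-s\ge m+1$, there is a subspace $W\subset\ker\Phi$ of dimension $m+1$ supported on $k$ coordinates. Choose $0\ne v_i\in W\cap\ker A_i$. Choose linear coordinates $w_0,\dots,w_m$ on $W$ in general position, so that $v_{i,0}\ne l\,v_{i,1}$ for all $i$ and all $0\le l\le L$.

By (1), there are disjoint sets $B_1,\dots,B_L\subset\{\kappa+1,\dots,m\}$ of size $m-r$. For $1\le l\le L$ define
$$
U_l=\{w\in W:\ w_0=l\,w_1,\ \ w_a=0\text{ for }a\in B_l\},\qquad
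\lambda_{il}=\frac{l}{v_{i,0}-l\,v_{i,1}}.
$$
Each $U_l$ has dimension $r$. Take $u_i\in W$ with $u_{i,0}=0$, $u_{i,1}=1$, and $u_{i,a}=-\lambda_{il}v_{i,a}$ for $a\in B_l$. Its other coordinates are free. Set
$$
x_i^{(l)}=u_i+\lambda_{il}v_i .
$$
Substitution shows that $x_i^{(l)}\in U_l$, and the measurements of $x_i^{(l)}$ do not depend on $l$. Since $v_{i,0}\neq0$, the numbers $\lambda_{i1},\dots,\lambda_{iL}$ are distinct.

It remains to arrange the spark. Coordinate 1 of $x_i^{(l)}$ equals $v_{i,0}/(v_{i,0}-lv_{i,1})\ne0$. So for each $l$ and any $\kappa$ frames, the minor on coordinates $1,\dots,\kappa$ is a nonzero polynomial in the free values $u_{i,2},\dots,u_{i,\kappa}$. Choose these values so that no such minor vanishes. ∎

### B. Recovery up to a shortest list

**Theorem 2.** *Let $\Phi$ be arbitrary, and use clusters of size $g\ge\kappa$ with jointly generic matrices $C_j$. For $L\ge L_\kappa$, put*
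$$
\mu=r+\left\lceil\frac{r+1-\kappa}{L}\right\rceil\le m,\qquad
E=g\left\lfloor\frac{(L+1)\,r(k-r)}{m-\mu+1}\right\rfloor. \tag{2}
$$
*Among any $L+1$ matrices of $\mathcal X_\kappa$ with the same measurements, two agree in all but $E$ frames. Hence the scheme has list size $L$ with $E$ lost frames.*

The bound $E$ depends on neither $n$ nor $N$. Taking $L=L_\kappa$, Theorems 1 and 2 show that the optimal list size is exactly $L_\kappa$ once $N>2E$.

The competing column spaces may intersect, may satisfy linear relations, and may depend on the sensing matrices. Fact (G) handles the last difficulty, and the following lemma handles the first two.

**Lemma 1.** *Let $F$ have characteristic zero, let $L\ge1$, and let $U_0,\dots,U_L\subset F^n$ have dimension $r$. Let $T$ be a $\mu\times n$ matrix generic over $F$, with $\mu>r$. For a field $K\supseteq F(T)$, let*
$$
\mathcal S=\{(x_0,\dots,x_L):\ x_l\in KU_l,\ \ Tx_0=\dots=Tx_L\},
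$$
*where $KU_l$ is the $K$-span of $U_l$. Then one of the following holds.*

*(a) There is a pair $l\ne l'$ such that $x_l=x_{l'}$ throughout $\mathcal S$. The same pair works for all such $T$ and $K$.*

*(b) $\dim\mathcal S=r-L(\mu-r)\ge1$.*

*Proof.* The space $\mathcal S$ is defined by linear equations over $F(T)$. We may therefore take $K=F(T)$ and regard the entries of $T$ as indeterminates. This also shows that neither alternative depends on $T$ or $K$.

Suppose (a) fails. Since $K$ is infinite, $\mathcal S$ contains a tuple whose members $x_l$ are pairwise distinct. In particular $\dim\mathcal S\ge1$. Let $y$ be their common image. Choose $\lambda\in F^n$ such that the scalars $\theta_l=\lambda^Tx_l$ are distinct.

Apply the derivation $\partial_a=\sum_u\lambda_u\,\partial/\partial T_{au}$ to $y=Tx_l$. With $\mathbf e_a$ the $a$-th unit vector,
$$
\partial_ay=\theta_l\,\mathbf e_a+T\,\partial_ax_l .
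$$
Here $\partial_ax_l\in KU_l$, because $U_l$ has a basis over $F$. Put $J=[\partial_1y,\dots,\partial_\mu y]$. Every row vector $\nu$ that annihilates $TU_l$ then satisfies
$$
\nu J=\theta_l\,\nu .
$$
Thus the annihilators of $TU_0,\dots,TU_L$ lie in different eigenspaces of one matrix, and their sum is direct.

Since $T$ is generic, it is injective on each $KU_l$. Each annihilator therefore has dimension $\mu-r$, and
$$
\dim\mathcal S=\dim\bigcap_l T(KU_l)=\mu-(L+1)(\mu-r)=r-L(\mu-r).\qquad ∎
$$

*Proof of Theorem 2.* Let $X^{(0)},\dots,X^{(L)}$ have the same measurements. Enlarge the column space of $X^{(l)}$ to an $r$-dimensional space $U_l$ supported on $k$ coordinates. An echelon basis of $U_l$ has at most $r(k-r)$ entries other than 0 and 1. Let $F$ be the field generated by all these entries.

By (G), deleting at most $(L+1)r(k-r)$ entries of the $C_j$ leaves an array generic over $F$. Call a cluster *good* if at least $\mu$ of its rows lose no entry. Every other cluster loses at least $m-\mu+1$ entries, so at most $E$ frames lie outside good clusters.

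In a good cluster, let $T$ consist of $\mu$ intact rows. Each frame of the cluster gives an element $(x_i^{(0)},\dots,x_i^{(L)})$ of $\mathcal S$, with $K=\mathbb C$. By (2),
$$
r-L(\mu-r)\le\kappa-1 .
$$
This rules out (b) when $\kappa=1$. It also rules out (b) when $\kappa\ge2$, since the cluster supplies $\kappa$ independent elements of $\mathcal S$. So (a) holds, and one pair $X^{(l)},X^{(l')}$ agrees on all good clusters.

For the list, take a maximal family of matrices in $\mathcal X_\kappa$ that fit the data and differ pairwise in more than $E$ frames. It has at most $L$ members, and by maximality every other solution is within $E$ frames of one of them. ∎

On $\mathcal X_1$, some frames must be lost whatever the list size. Indeed, $r$ frames can carry arbitrary multiples of the vectors $v_i$ from Theorem 1, with all other frames zero, and every measurement vanishes.

### C. Effect of the sampling pattern

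A large spark helps only if the sensing matrices are repeated.

**Theorem 3.** *Use clusters of size $g\le r$, fix $\Phi$, and suppose $s+rL_g\le k$. For almost all choices of the $C_j$, there are $L_g$ matrices in $\mathcal X_r$ that have the same measurements and differ pairwise in every frame.*

*Proof.* Write $L=L_g$. Choose $n\times r$ matrices $U_1,\dots,U_L$ whose $rL$ columns are independent, lie in $\ker\Phi$, and are supported on one set of $k$ coordinates. Put $M_{jl}=C_jU_l$. The linear map $(C_j)\mapsto M=(M_{jl})$ is onto.

Let $\mathcal I$ be the set of pairs $(M,V)$, where each $V_{jl}\in\mathbb C^{r\times g}$ has rank $g$ and
$$
M_{j1}V_{j1}=\dots=M_{jL}V_{jL}\quad\text{for all }j.
$$
For fixed $V$ these are independent linear equations in $M$. So $\mathcal I$ is a vector bundle over an irreducible base, and it is irreducible. Let $\mathcal I'$ be the subset on which any $r$ columns of each $V_l=[V_{1l},V_{2l},\dots]$ are independent. It is nonempty and Zariski open, hence dense.

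If all $M_{jl}$ are injective, the ranges of $M_{j1},\dots,M_{jL}$ meet in dimension at least $m-L(m-r)\ge g$. Thus $\mathcal I$ projects onto a dense set of $M$, and so does $\mathcal I'$. The image of $\mathcal I'$ is constructible, so it contains almost all $M$.

Take $X^{(l)}=U_lV_l$. These matrices have nonzero columns and independent column spaces, so they differ in every frame. ∎

Together with Theorems 1 and 2, this shows that for large $k$ and $N$, almost every scheme with clusters of size $g$ has list size exactly $L_{\min(g,\kappa)}$ on $\mathcal X_\kappa$. For example, take ${\rm spark}(X)=r+1$ and $m=r+1$. A fresh sensing matrix in each frame leaves $r$ candidates, while the clustering of [1] leaves one.

The type of measurement also matters. Identify $x\in\mathbb C^n$ with the polynomial $\sum_u x_u\xi^{u-1}$, so that a one dimensional Fourier sample is an evaluation on the unit circle.

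**Theorem 4.** *Suppose each frame is observed only through at most $2r-1$ Fourier samples, at arbitrary frequencies. Then there are $\lfloor k/r\rfloor$ matrices in $\mathcal X_1$ that have the same measurements and differ pairwise in every frame.*

*Proof.* Let $f=\prod_{l=1}^{\lfloor k/r\rfloor}(\xi^r-l)$ and $f_l=f/(\xi^r-l)$. Choose $w_i\ne0$ of degree below $2r$ that vanishes at the sample points of frame $i$. Write $w_i=\xi^rp_i+q_i$ with $\deg p_i,\deg q_i<r$, and put
$$
x_i^{(l)}=f_l\,(l\,p_i+q_i)=f_l\,w_i-f\,p_i .
$$
The first expression shows that $X^{(l)}$ has rank at most $r$ and columns of degree below $k$. The second shows that the samples do not depend on $l$, and that $x_i^{(l)}-x_i^{(l')}=(f_l-f_{l'})w_i\ne0$. ∎

Below $2r$ samples per frame, the list for this kind of sampling therefore grows with $k$, while (1) does not.

### D. Measurements required

Inverting (1), a list of size $L$ requires exactly
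$$
m=r+\left\lceil\frac{r+1-\kappa}{L}\right\rceil
$$
variable measurements per frame. The number of common rows does not enter while $s+m<k$. No finite list is possible when $m\le r<k-s$: pad $m$ to $r$, and the proof of Theorem 1 works with empty sets $B_l$ and any $L$.

A single candidate thus costs $2r+1-\kappa$ measurements per frame, so the spark assumption of [1] reduces the cost from $2r$ to $r+1$. The MMV scheme and the worst case scheme of [1] lose no frames, but take at least $k$ measurements in each.

Without a spark assumption, take $g=1$, $m=\lceil(1+\epsilon)r\rceil$ and $L=\lceil2/\epsilon\rceil$, where $0<\epsilon\le1$. Then $m-\mu+1\ge\epsilon r/2$ in (2), and only $O(k/\epsilon^2)$ frames are lost.

## III. Algorithm

We now attain (1) constructively. Put
$$
d=\left\lceil \frac{m}{m-r}\right\rceil=L_1+1 .
$$
An *operation* is an exact arithmetic operation, a zero test, or the extraction of the roots of a univariate polynomial.

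**Theorem 5.** *There is a scheme with $s=0$ and clusters of size $\kappa$, together with a deterministic algorithm, that has the following property. From the measurements of any $X\in\mathcal X_\kappa$, the algorithm outputs at most $L_\kappa$ matrices, and one of them agrees with $X$ in all but $k^{O(d)}$ frames. For fixed $d$, the number of operations is polynomial in $n$ and $N$, with an exponent depending only on $d$.*

If $m\ge(1+\epsilon)r$, then $d\le\lceil1/\epsilon\rceil+1$. The rank and the sparsity may therefore grow freely.

**Sampling scheme.** Let $\Psi$ be a $2k\times n$ Vandermonde matrix with distinct nonzero nodes. Prony's method recovers a $k$-sparse $x$ from $\Psi x$. The columns of $\Psi X$ satisfy the same linear relations as those of $X$.

Split $m=b_1+\dots+b_d$ as evenly as possible, so that $m/(2d)\le b_j\le m-r$. Set
$$
h=576\,d^4,\qquad e=2km(h+1),\qquad D=mre .
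$$
Let $G_j(t_j)$ be a $b_j\times2k$ matrix of polynomials of degree $e$ in one variable $t_j$, and let
$$
G(t)=\begin{bmatrix}G_1(t_1)\\ \vdots\\ G_d(t_d)\end{bmatrix},\qquad A_i=G(\tau_i)\Psi .
$$
There is one point $\tau_i\in\mathbb C^d$ per cluster. These points and the coefficients of $G$ are jointly generic.

When only $t_j$ moves, at least $r$ rows of $G$ stay fixed. These rows play the part of the common measurements in [1].

Write $K=\mathbb C(t_1,\dots,t_d)$, and let $K_j$ be the subfield that omits $t_j$. Degree bounds in $t$ apply to each variable separately. We need two properties of the scheme.

**(P1)** Let $F$ have transcendence degree at most $e$. If $F\subset\mathbb C$, then $G(t)$ is generic over $F$. If $F\subset K_j$, then $G_j(t_j)$ is generic over $F$.

Indeed, the $e+1$ matrices $G(a,\dots,a)$, $a=0,\dots,e$, are jointly generic. By (G), one of them is generic over $F$. A polynomial relation over $F$ among the entries of $G(t)$, or of $G_j(t_j)$, would survive the substitution of that value $a$.

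**(P2)** A nonzero polynomial of degree at most $D$ vanishes at the points of fewer than $(D+1)^d$ clusters.

This holds because the matrix of the $(D+1)^d$ monomials at that many generic points is nonsingular.

**Reconstruction.**

1. *Interpolation.* Compute the space $\mathcal N$ of rows $\nu\in\mathbb C[t]^{1\times m}$ of degree at most $re$ such that $\nu(\tau_i)y_i=0$ for all $i$. From a basis, select a maximal $K$-independent set, say of $m-\rho$ rows, and a nonzero maximal minor $\delta(t)$ of these rows. Cramer's rule gives $Y\in\mathbb C[t]^{m\times\rho}$ of degree at most $D$ whose columns are a basis of their kernel, both over $K$ and at every point where $\delta\ne0$. When $\delta(\tau_i)\ne0$, solve $y_i=Y(\tau_i)\beta_i$. If $\rho<\kappa$, output the zero matrix and stop.

2. *Right subspace.* Compute the $\mathbb C$-space $\mathcal Q$ of rows in $\mathbb C[t]^{1\times\rho}$ of degree at most $D$ that, for every $j$, are $K_j$-linear combinations of the rows of $Y$. Let the rows of $Q(t)$ be a basis of $\mathcal Q$.

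3. *Subspace aware recovery.* Find all constant matrices $P$ that solve the linear system
$$
G(t)\,P\,Q(t)=Y(t). \tag{3}
$$

4. *Rank test.* Find the solutions of (3) of rank at most $r$. For each, output the matrix whose column $i$ is the Prony decoding of $PQ(\tau_i)\beta_i$. Use a zero column if $\delta(\tau_i)=0$ or the decoding fails.

Only the last step is nonlinear. The next lemma will show that it involves a bounded number of unknowns.

**Lemma 2.** *Let $T$ be a matrix of indeterminates over $F$ with $b\le m$ rows. Let $\mathcal V$ be an $F$-space of row vectors over $F[T]$, with $\dim\mathcal V\le m$. The matrices $M$ that have all rows in $\mathcal V$ and satisfy $TM=0$ form an $F$-space of dimension at most $36(m/b)^4$.*

*Proof.* Fix a term order on the row vectors, where a term is a monomial in a given position. Let $\Lambda$ be the set of leading terms of $\mathcal V$, so that $|\Lambda|=\dim\mathcal V\le m$. An *$a$-edge* is a pair of distinct elements of $\Lambda$ that differ only in the exponents of the variables in row $a$ of $T$.

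The space in question lies in the kernel of the map $(v_u)_u\mapsto\sum_uT_{au}v_u$, where $v_u\in\mathcal V$. The rank of this map is at least the number of distinct terms $T_{au}\omega$ with $\omega\in\Lambda$. Its nullity is therefore at most the number of unordered coincidences $T_{au}\omega=T_{au'}\omega'$ with $(u,\omega)\ne(u',\omega')$. Each coincidence is determined by the $a$-edge $\{\omega,\omega'\}$. It suffices to find an $a$ with few edges.

Let $p$ be the minimum over $a$ of the size of a largest matching of $a$-edges. For each $a$, mark a matching of exactly $p$ such edges. We claim that any $v\ge1$ elements of $\Lambda$ span at most $2\sqrt p\,(v-\sqrt v)$ marked edges.

This is clear if they span none. Otherwise take a marked $a$-edge $\{\omega,\omega'\}$ among them. Split the elements according to whether their row $a$ exponents equal those of $\omega$. The two parts have sizes $1\le v_1\le v_2$. Only $a$-edges cross the split, so at most $\min(p,v_1)\le\sqrt{pv_1}$ marked edges do. By induction the total is at most
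$$
2\sqrt p\,\left(v-\sqrt{v_2}-\tfrac12\sqrt{v_1}\right)\le2\sqrt p\,(v-\sqrt v),
$$
because $(\sqrt{v_2}+\frac12\sqrt{v_1})^2\ge v_2+v_1$. This proves the claim.

Applying it to $\Lambda$ gives $bp\le2m\sqrt p$, so $p\le4(m/b)^2$. For the minimizing $a$, the $a$-edges form disjoint cliques with matching number $p$. There are thus at most $p(2p+1)\le36(m/b)^4$ of them. ∎

*Proof of Theorem 5.*

**The signal is found.** Let $U$ be a $2k\times r$ matrix of rank $r$ whose range contains that of $\Psi X$. By (P1), every $r\times r$ minor of $GU$ is nonzero. Fix one such minor $\delta'$, and call a cluster *good* if neither $\delta$ nor $\delta'$ vanishes at its point. By (P2), at most $2\kappa(D+1)^d$ frames lie outside good clusters. This is $k^{O(d)}$, since $\kappa,r,d\le m<k$.

Suppose the algorithm stops in Step 1. If $\kappa=1$, then $\rho=0$, so every good frame has $y_i=0$ and hence $x_i=0$. If $\kappa\ge2$, a good cluster would give $\kappa$ independent vectors in the range of $Y(\tau_i)$, so there is no good cluster. The guarantee holds in both cases. Assume from now on that $\rho\ge\kappa$.

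The left kernel of $GU$ is spanned by rows whose entries are zero or signed $r\times r$ minors. These rows belong to $\mathcal N$, so they annihilate $Y$. Hence $Y=GUV$ for a matrix $V$ over $K$.

Deleting block $j$ from $GU$ leaves a matrix of rank $r$ over $K_j$. So the rows of $V$ are $K_j$-linear combinations of the rows of $Y$. In particular, $V$ is polynomial in $t_j$ of degree at most $D$. This holds for every $j$, so the reduced denominators of $V$ are constant and its rows lie in $\mathcal Q$.

It follows that $UV=PQ$ for a solution $P$ of (3) of rank at most $r$. In a good frame, $PQ(\tau_i)\beta_i$ lies in the range of $U$ and is mapped to $y_i$ by $G(\tau_i)$. Since $G(\tau_i)U$ is injective, this vector equals $\Psi x_i$.

**The list is short.** Put $L=L_\kappa$, and suppose that (3) has distinct solutions $P_0,\dots,P_L$ of rank at most $r$. Enlarge their ranges to $r$-dimensional spaces. These are defined over a field of transcendence degree at most $2kr(L+1)\le e$. By (P1), Lemma 1 applies with $T=G$.

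Corresponding columns of $P_0Q,\dots,P_LQ$ give $\rho\ge\kappa$ independent elements of $\mathcal S$, while $r-L(m-r)<\kappa$. So (a) holds, and $P_lQ=P_{l'}Q$ for some $l\ne l'$. The rows of $Q$ are independent over $\mathbb C$, so $P_l=P_{l'}$, a contradiction.

**The solution space of (3) is small.** Let $\mathcal H=\{PQ:GPQ=0\}$. We first show that, for each $j$,
$$
\text{the }K_j\text{-span of }\mathcal H\text{ has dimension at most }h. \tag{4}
$$
Take $\Delta_0,\dots,\Delta_h\in\mathcal H$. By the definition of $\mathcal Q$, we can write $\Delta_a=R_aY$ with $R_a\in K_j^{2k\times m}$. The entries of the $R_a$ generate a field $F\subset K_j$ of transcendence degree at most $e$. By (P1), $T=G_j(t_j)$ is generic over $F$.

Let $Z$ be a matrix over $F[T]$ whose columns are a basis of $\bigcap_a\ker(TR_a)$ over $F(T)$. Since $TR_aY=0$, the columns of $Y$ are $K$-linear combinations of those of $Z$. Apply Lemma 2 to the $F$-span of the $m$ rows of $Z$. Since $36(m/b_j)^4\le h$, the matrices $R_0Z,\dots,R_hZ$ are dependent over $F$. The same relation holds among the $\Delta_a$, which proves (4).

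We deduce $\dim_{\mathbb C}\mathcal H\le h^d$ by induction on the number of variables. For one variable, this is (4). In general, choose $h$ constants such that only the zero element of the $K_d$-span vanishes when $t_d$ equals each of them. This is possible because each new constant can be chosen to lower the remaining dimension. Then $\mathcal H$ embeds in the direct sum of its $h$ restrictions.

For $j<d$, property (4) bounds the rank of the matrix of $t_j$-coefficients of a basis of $\mathcal H$. That bound survives the substitution of a constant for $t_d$. Each restriction therefore has dimension at most $h^{d-1}$, as required.

**The cost is polynomial.** Steps 1 to 3 use linear algebra on polynomial matrices in $d$ variables, of polynomial size and degree. For fixed $d$, evaluation on a grid and interpolation do this in polynomially many operations. In Step 2, expand in powers of $t_j$. Membership in a $K_j$-row space then means annihilating a Cramer basis of the kernel, which is a linear condition over $\mathbb C$.

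In Step 4, write the solutions of (3) as $P(\alpha)$, affine and injective in $\alpha\in\mathbb C^H$, where $H\le h^d$. Let $W(u)$ denote a matrix, of the width required, whose rows are $(1,u,u^2,\dots)$ and its first $r$ derivatives. Independent polynomials have a nonzero Wronskian. Using this once on each side,
$$
{\rm rank}\,P(\alpha)\le r\iff\det\!\big(W(u)P(\alpha)W(u')^T\big)=0\ \text{ for all }u,u'.
$$
The coefficients in $u,u'$ are polynomially many polynomials $f_i(\alpha)$ of total degree at most $r+1$, computable by interpolation. They have at most $L$ common zeros.

We use the effective Nullstellensatz [14]. If $f$ vanishes on the common zeros of polynomials $f_i$ in $H$ variables, of total degree at most $\sigma$ with $\sigma\ge3$, then some power of $f$ equals $\sum_iq_if_i$ with $\deg(q_if_i)\le(1+\deg f)\sigma^{H+1}$.

For each coordinate of $\alpha$, some nonzero univariate $f$ of degree at most $L$ vanishes on the common zeros. Hence a linear system of polynomial size finds a nonzero univariate polynomial in that coordinate, of polynomial degree, in the ideal of the $f_i$. Extract its roots, and test all combinations of roots across the coordinates. Since $H$ is bounded in terms of $d$, this takes polynomially many operations. ∎

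## IV. Numerical examples

The table evaluates (1) at $r=20$, the rank of the phantom used in [1]. Its entries are exact worst case list sizes; no simulation is involved.

| Variable rows $m$ | 21 | 22 | 25 | 30 | 31 | 40 |
|---|---|---|---|---|---|---|
| $\kappa=1$ | 20 | 10 | 4 | 2 | 2 | 1 |
| $\kappa=10$ | 11 | 6 | 3 | 2 | 1 | 1 |
| $\kappa=20$ | 1 | 1 | 1 | 1 | 1 | 1 |

For comparison, take $k=2000$ and 39 measurements per frame on $\mathcal X_1$. Generic measurements leave two candidates, while one dimensional Fourier samples leave at least 100.

A small instance of Theorem 1 can be checked by hand. Let $r=3$, $m=4$, $s=0$ and $k=n=5$, and suppose $A_i$ annihilates $(1,0,a_i,b_i,c_i)^T$. Consider the three series whose frames are
$$
(1,1,0,-b_i,-2c_i)^T,\qquad(2,1,a_i,0,-c_i)^T,\qquad(3,1,2a_i,b_i,0)^T .
$$
Each has rank at most 3. Consecutive ones differ by the kernel vector, so all three give the same data, in agreement with $L_1=3$.

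## V. Conclusion

With fewer than $k$ measurements per frame and a bounded number of lost frames, the optimal worst case list size is $\lfloor(m-\kappa)/(m-r)\rfloor$. Spark and clustering lower it together, and common rows do not lower it at all. A subspace based algorithm attains it with polynomially many operations whenever $m\ge(1+\epsilon)r$.

These results concern noiseless data and exact arithmetic. The exponent of the algorithm is very large, and the algorithm may lose more frames than the bound (2). We leave open the stability of the list under noise, and whether polynomial time list decoding of $\mathcal X_1$ is possible at $m=r+1$ when $r$ grows.
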